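# On higher order risks of two estimates in the change-point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a smooth functional of a parametric signal with several unknown jump points in small Gaussian white noise. The maximum likelihood and Bayesian estimates are known to have the same quadratic risk to first order. We find the second order terms explicitly and show that one corrected Bayesian estimate improves on maximum likelihood for all smooth convex losses at once. We also describe all second order risks that can be attained by any estimate. For a single jump we prove that both risks have asymptotic expansions of every order.

## 1. Introduction

Suppose that we observe
$$dX(t)=f_\vartheta(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\tag{1}$$
where $W$ is a Wiener process and $\varepsilon\to0$. The unknown parameter $\vartheta=(\theta,\tau)$ consists of a vector $\theta\in\mathbb R^d$, on which the signal depends smoothly, and of the jump points $\tau_1<\dots<\tau_m$. We wish to estimate a functional $g(\vartheta)=\mathcal L[f_\vartheta]$. The risk of an estimate $T$ is
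$$R_\varepsilon(T,\vartheta)=\mathbf E_\vartheta\,(T-g(\vartheta))^2 .$$

When only one jump point is unknown, the normalized risk of its maximum likelihood estimate (MLE) tends to $26$, see Ibragimov and Hasminski [9]. Rubin and Song [15] found the limit $16\zeta(3)$ for the Bayesian estimate. Enikeeva [5] studied general functionals for $m=1$, $d=2$. Her main result (Lemma 3) is that both estimates have risk $\varepsilon^2\sigma^2+o(\varepsilon^2)$, where $\sigma^2$ is the information bound for known $\tau$. Remark 2 of [5] also states terms of order $\varepsilon^4$ without proof. These omit the interaction between the estimates of $\theta$ and $\tau$, and Section 6 shows that they do not hold in general.

Related models with jumps are treated by Höpfner and Kutoyants [8] and by Grønneberg, Hermansen and Hjort [7]. They compare the two estimates through limit laws, which differ only for the jump points. Higher order theory is well developed for regular models. We refer to Burnashev [2] for expansions in white noise, to Pfanzagl and Wefelmeyer [14] for the optimality of the bias-adjusted MLE, and to Levit [10, 11] and Ghosh and Sinha [6] for second order minimaxity and admissibility. The closest work we know with a non-regular nuisance parameter is that of Akahira [1] on truncated exponential families.

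We obtain the following results, under stronger smoothness assumptions than those of [5].

1. For all $d$, $m$ and all smooth positive priors, the $\varepsilon^4$ terms of both risks are given explicitly (Theorem 1).
2. In contrast to the regular case, the MLE is improved at this order by an estimate with the same bias, for all smooth convex losses (Theorem 2).
3. For $m=1$ both risks have complete asymptotic expansions in powers of $\varepsilon^2$ (Theorem 3).
4. A function is an attainable bound for the $\varepsilon^4$ term if and only if it satisfies a family of one-dimensional Hardy inequalities (Theorem 4).

Section 2 contains the conditions and the stochastic expansions. Section 3 compares the two estimates. Expansions of arbitrary order are proved in Section 4, and arbitrary estimates are treated in Section 5. Section 6 gives examples.

## 2. Likelihood ratio process

Let $\Xi=\Theta\times\mathcal T_1\times\dots\times\mathcal T_m$ be the parameter set. Here $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\mathcal T_1<\dots<\mathcal T_m$ are disjoint nondegenerate closed intervals in $(0,1)$. With $\tau_0=0$ and $\tau_{m+1}=1$, put
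$$f_\vartheta(t)=f_j(\theta,t)\quad(\tau_j<t<\tau_{j+1}),\qquad \Delta_j=f_{j-1}-f_j,\qquad \mu_j=\tfrac12(f_{j-1}+f_j).$$
Unless a time argument is shown, $\Delta_j$ and $\mu_j$ are evaluated at $t=\tau_j$. The operators $\partial_a$, $\nabla$ and $\operatorname{div}$ act on $\theta$ only, and $\langle\cdot,\cdot\rangle$ is the scalar product of $\mathbf L_2[0,1]$. The following conditions are assumed throughout.

**Condition F.**

(a) Each $f_j$ is $C^\infty$ in a neighborhood of $\Theta\times[0,1]$.

(b) $\Delta_j(\theta,t)\ne0$ on $\Theta\times\mathcal T_j$.

(c) The map $\vartheta\mapsto f_\vartheta\in\mathbf L_2$ is injective, and the matrix $I=(\langle\partial_af,\partial_bf\rangle)$ is nonsingular on $\Xi$.

**Condition L.** The function $g$ is $C^\infty$ in a neighborhood of $\Xi$.

Let $\hat\vartheta$ be an MLE and $\widehat{\mathcal L}_{\rm mle}=g(\hat\vartheta)$. Let $\widehat{\mathcal L}_p$ be the posterior mean of $g$ under a positive $C^\infty$ prior density $p$ on $\Xi$. For a smooth function $c$ put
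$$\widehat{\mathcal L}_{p,c}=\widehat{\mathcal L}_p+\varepsilon^2c(\hat\vartheta).$$
As in [9], we use the local likelihood ratio
$$Z_\varepsilon(h,u)=d\mathbf P_{\theta+\varepsilon h,\tau+\varepsilon^2u}/d\mathbf P_{\theta,\tau}.$$
Its maximizer is $(\hat h,\hat u)$, and we write $[h,u]=|h|^2+|u|$. For a two-sided Brownian motion $B$, put $Y(u)=B(u)-|u|/2$ and $V=e^Y$.

**Lemma 1.** *There are constants $c_0,C>0$ such that, for all $\vartheta\in\Xi$ and $\varepsilon\le1$,*
$$-G-C[h,u]\le\log Z_\varepsilon(h,u)\le G-c_0[h,u],$$
*where $G\ge0$ and $\mathbf P_\vartheta(G>x)\le Ce^{-x/C}$. Hence $[\hat h,\hat u]\le G/c_0$, and the posterior probability of $\{[h,u]>x\}$ is at most $Ce^{2G-c_0x/2}$. The same holds for $V$, with $|u|$ in place of $[h,u]$.*

**Proof.** We have $\|f_{\vartheta'}-f_\vartheta\|^2\asymp|\theta'-\theta|^2+|\tau'-\tau|$. The upper bound is clear. For close points, the difference of the signals is bounded away from zero between $\tau_j$ and $\tau_j'$. On the rest of $[0,1]$ its squared norm is $(\theta'-\theta)^\top(I+o(1))(\theta'-\theta)$. For distant points the lower bound follows from injectivity and compactness.

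Thus $\log Z_\varepsilon=\Gamma-\frac12\operatorname{Var}\Gamma$, where $\Gamma$ is a centered Gaussian field whose increments have variance $\asymp[h-h',u-u']$. Dudley's bound and Gaussian concentration give
$$\mathbf P\Big(\sup_{[h,u]\le x}|\Gamma|>C\sqrt x+t\Big)\le2e^{-t^2/(Cx)}.$$
Choose $c_0$ with $\operatorname{Var}\Gamma\ge4c_0[h,u]$ and put $G=\sup(|\Gamma|-c_0[h,u])$. Summation over the sets $\{[h,u]\le 2^kx\}$, $k\ge0$, bounds the tail of $G$. By convexity of $\Xi$, $\int Z_\varepsilon\ge e^{-G}/C$, which gives the posterior bound. The proof for $V$ is the same. ∎

Four functionals of the limiting process enter the risks:
$$\xi=\arg\max Y,\qquad M=\max Y,\qquad \bar u=\frac{\int uV}{\int V},\qquad \bar Y=\frac{\int YV}{\int V}.$$
We use the known values $\mathbf E\xi^2=26$ [9] and $\mathbf E\bar u^2=16\zeta(3)$ [15]. The variable $M$ is the maximum of two independent standard exponentials, so $\mathbf EM=3/2$ and $\operatorname{Var}M=5/4$. (This mean also underlies the information criterion of [12].) By time reversal, $\xi$ and $\bar u$ are centered and uncorrelated with $M$ and $\bar Y$.

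**Lemma 2.** $\mathbf E\bar Y=0$ *and* $\mathbf E\bar Y^2=6-4\zeta(3)$.

**Proof.** Given $Y$, let $U$ have density $V/\int V$. By Lemma 1, $|U|+|Y(U)|$ has an exponential moment. We begin with a shift argument of the kind used in [3, 13]. Put $Y^u=Y(u+\cdot)-Y(u)$. The Cameron–Martin formula gives $\mathbf E[V(u)\Psi(Y^u)]=\mathbf E\Psi(Y)$ for nonnegative functionals $\Psi$. Since $1/\int V=e^{Y^u(-u)}/\int e^{Y^u}$, the pair $(-U,Y^U)$ has the same law as $(U,Y)$.

In particular, $(U,Y(U))$ is centrally symmetric, so $\mathbf E\bar Y=0$. Also $(\bar u-U,\bar Y-Y(U))$ has the law of $(\bar u,\bar Y)$. As $\bar u$ and $\bar Y$ are the conditional means of $U$ and $Y(U)$,
$$\mathbf EU^2=2\mathbf E\bar u^2,\qquad \mathbf EY(U)^2=2\mathbf E\bar Y^2.\tag{2}$$

Next we prove that
$$\mathbf E\big[e^{aB(U)-a^2U/2};\,U>0\big]=\frac1{2(1-2a)},\qquad a<\tfrac12.\tag{3}$$
Put $x_u=2V(u)/\int_{-\infty}^uV$ and $e_u=2V(u)/\int_u^\infty V$ for $u\ge0$. Dufresne's identity [4] states that $2/\int_0^\infty V$ is standard exponential. Hence so are $x_0$ and $e_u$, and $e_u$ is independent of the path up to $u$. Given that path, $V(u)/\int V$ has mean $\phi(x_u)$, where
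$$\phi(x)=\mathbf E\frac{xe_0}{2(x+e_0)}.$$
The left side of (3) is therefore $\int_0^\infty\mathbf E^a\phi(x_u)\,du$, where under $\mathbf P^a$ the process $B$ has drift $a$ on $[0,\infty)$.

Under $\mathbf P^a$ the process $x_u$ tends to $0$ and is a diffusion with generator $\mathcal AF=\frac12x^2(F''-F')+axF'$. For $\psi\in C_c(0,\infty)$ define a bounded function $F$ by
$$F(0)=0,\qquad F'(x)=2x^{-2a}e^x\int_x^\infty y^{2a-2}e^{-y}\psi(y)\,dy .$$
Then $\mathcal AF=-\psi$, and Itô's formula gives
$$\int_0^\infty\mathbf E^a\psi(x_u)\,du=\mathbf EF(x_0)=\frac2{1-2a}\int_0^\infty\psi(y)e^{-y}\frac{dy}y .$$
This identity of measures extends to $\psi=\phi$. Since $\mathbf E[e_0/(x_0+e_0)]=1/2$, we obtain (3).

Differentiation of (3) at $a=0$ gives $\mathbf E[B(U);U>0]=1$ and $\mathbf E[B(U)^2-U;U>0]=4$. By central symmetry and time reversal, the law of $(U,Y(U))$ is invariant under a sign change of either coordinate. Hence $\mathbf E[Y(U);U>0]=0$, so that $\mathbf E[U;U>0]=2$. Using the same symmetry and (2), we get
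$$6=\mathbf E[(Y(U)+U/2)^2;U>0]=\tfrac12\mathbf EY(U)^2+\tfrac18\mathbf EU^2=\mathbf E\bar Y^2+4\zeta(3).\qquad∎$$

**Lemma 3.** *Let $y(u)=a_1B(u)-a_2|u|-a_3u$, with $a$ in a compact subset of $\{a_1\ne0,\ a_2>|a_3|\}$, and let $u^*=\arg\max y$. The set $\{|u|\le K:\ y(u)\ge y(u^*)-\delta\}$ has expected diameter at most $CK\delta$. The expectation of $(B(u^*),|u^*|,u^*)$ is a smooth function of $a$.*

**Proof.** If $t$ lies in the convex hull of this set, then $|\sup_{u\le t}y-\sup_{u\ge t}y|\le\delta$. For $t>0$, the variable $\sup_{u\ge t}y-y(t)$ is exponential and independent of the path up to $t$. So this event has probability at most $C\delta$. The case $t<0$ is symmetric, and integration over $t$ proves the first claim.

The function $a\mapsto\max y$ is convex, with subgradient $(B(u^*),-|u^*|,-u^*)$. The expectation of this vector is a subgradient, and hence the gradient, of the smooth function
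$$\mathbf E\max y=\lambda_+^{-1}+\lambda_-^{-1}-(\lambda_++\lambda_-)^{-1},\qquad\lambda_\pm=2(a_2\pm a_3)/a_1^2.\qquad∎$$

We now define the coefficients of the expansions. Write $I^{-1}=(I^{ab})$ and put
$$v=I^{-1}\nabla g,\qquad\sigma^2=v\cdot\nabla g,\qquad H_{ab}=\partial_a\partial_bg-\langle v\cdot\nabla f,\partial_a\partial_bf\rangle .$$
Let $n_b$ be the component of $\sum_av_a\partial_a\partial_bf$ orthogonal to $\partial_1f,\dots,\partial_df$. The smooth part of the model contributes
$$b_0=\tfrac12\operatorname{tr}(I^{-1}H),\qquad\gamma=\tfrac12\operatorname{tr}\big[(I^{-1}H)^2\big]+\sum_{a,b}I^{ab}\langle n_a,n_b\rangle .$$
Differentiation of $v=I^{-1}\nabla g$ shows that
$$2b_0=\operatorname{div}v+v\cdot\nabla\log\sqrt{\det I}.\tag{4}$$
The $j$-th jump contributes
$$\alpha_j=\frac{\partial g/\partial\tau_j-\Delta_j\,v\cdot\nabla\mu_j}{\Delta_j^2},\qquad\beta_j=\frac{v\cdot\nabla\Delta_j}{\Delta_j}.\tag{5}$$

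Let $K$ be any number between $\log^2\varepsilon$ and $4\log^2\varepsilon$. The *window* is the set $\{|h|\le2K,\ \max_j|u_j|\le2K\}$. We write $A=\tilde O(\varepsilon^a)$ if every $L^q$ norm of $A$, $q<\infty$, is $O(\varepsilon^{a-\eta})$. Here and below $\eta>0$ is arbitrary. For random fields the notation refers to the supremum over the window. In Sections 2 and 3 all such bounds are uniform for $\vartheta$ in compact subsets of $\operatorname{int}\Xi$.

An event is *negligible* if its probability is $O(\varepsilon^a)$ for every $a$. All our estimates are bounded, so we discard such events freely. If $A,A'=\tilde O(1)$ and $\mathbf E|A|=O(\varepsilon^{a-\eta})$, then truncation of $A'$ gives $\mathbf E|AA'|=O(\varepsilon^{a-\eta})$.

Let $\mathbf S$ be the vector of the integrals $\int\partial_\theta^if\,dW$, $1\le|i|\le3$, and let $S=\int\nabla f\,dW$. Put
$$B_j(u)=\varepsilon^{-1}\big(W(\tau_j+\varepsilon^2u)-W(\tau_j)\big),\qquad|u|\le2K,$$
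and extend $B_j$ to $\mathbb R$ by auxiliary independent Brownian increments. Split $\mathbf S=\omega+\varepsilon\chi$, where $\omega$ collects the integrals outside the intervals $|t-\tau_j|\le2\varepsilon^2K$. Then $\omega,B_1,\dots,B_m$ are independent, and $\chi=\tilde O(1)$ is a function of the $B_j$. The parts of $\omega$ and $\chi$ corresponding to $S$ are denoted by $\omega_1$ and $\chi_1$.

The relations $Y_j(\Delta_j^2u)=\Delta_jB_j(u)-\Delta_j^2|u|/2$ define independent copies $Y_j$ of $Y$. Put
$$D_{\rm mle}=\sum_j(\alpha_j\xi_j+\beta_jM_j),\qquad D_{p,c}=\frac{\operatorname{div}(pv)}p+c-b_0+\sum_j(\alpha_j\bar u_j+\beta_j\bar Y_j).$$
Finally, let $\theta^\circ=\theta+\varepsilon h^\circ$ be the MLE of $\theta$ for known $\tau$.

**Lemma 4.** *(a) There are forms $q_2,q_3$ of degrees 2 and 3, with bounded coefficients, such that*
$$g(\theta^\circ,\tau)=g+\varepsilon v\cdot S+\varepsilon^2q_2(\mathbf S)+\varepsilon^3q_3(\mathbf S)+\tilde O(\varepsilon^4).$$
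*Moreover $\mathbf Eq_2(\mathbf S)=b_0$ and $\operatorname{Var}q_2(\mathbf S)=\gamma$.*

*(b) Let $(T,D)$ be $(\widehat{\mathcal L}_{\rm mle},D_{\rm mle})$ or $(\widehat{\mathcal L}_{p,c},D_{p,c})$, and write $T=g(\theta^\circ,\tau)+\varepsilon^2D_\varepsilon$. Then $D_\varepsilon=\tilde O(1)$ and, for a nonrandom vector $\lambda=\tilde O(1)$,*
$$\mathbf E|D_\varepsilon-D|=O(\varepsilon^{1-\eta}),\qquad\mathbf E\big|\mathbf E(D_\varepsilon\mid\omega)-\mathbf ED-\varepsilon\lambda\cdot\omega\big|=O(\varepsilon^{2-\eta}).\tag{6}$$

**Proof.** (a) Let $\ell(h)=\log Z_\varepsilon(h,0)$. Then
$$\varepsilon^2\ell(\delta/\varepsilon)=\varepsilon\int(f_{\theta+\delta,\tau}-f_\vartheta)\,dW-\tfrac12\|f_{\theta+\delta,\tau}-f_\vartheta\|^2.\tag{7}$$
Integration by parts bounds every $\delta$-derivative of the integral by $C\sup|W|$. By Lemma 1, $h^\circ=\tilde O(1)$. Replacing the integral by its cubic Taylor polynomial changes the likelihood equation for $\delta$ by $\tilde O(\varepsilon^4)$. By the implicit function theorem, $\theta^\circ-\theta$ is thus a smooth function of $\varepsilon\mathbf S$, up to $\tilde O(\varepsilon^4)$. This gives the expansion.

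With $N=I^{-1}S$, the first two terms of the likelihood equation yield
$$q_2(\mathbf S)=\tfrac12N^\top HN+\sum_bN_b\int n_b\,dW .$$
The integrals $\int n_b\,dW$ are independent of $N\sim\mathcal N(0,I^{-1})$, and the two moments follow.

(b) Call a quantity *regular* if it equals $a_0+\varepsilon a_1\cdot\omega+\tilde O(\varepsilon^2)$ with bounded nonrandom $a_0,a_1$. By (7), the quantities $\theta^\circ$, $J=-\nabla^2\ell(h^\circ)$ and $\kappa=\varepsilon^{-1}\nabla^3\ell(h^\circ)$ are regular. So are smooth functions of them. Their leading terms are $\theta$, $I$ and
$$-\langle\partial_af,\partial_b\partial_cf\rangle-\langle\partial_bf,\partial_a\partial_cf\rangle-\langle\partial_cf,\partial_a\partial_bf\rangle .$$

We have $\log Z_\varepsilon(h,u)=\ell(h)+\sum_j\ell_j(\theta+\varepsilon h,u_j)$, where
$$\ell_j(\theta',u)=\varepsilon^{-2}\int_{\tau_j}^{\tau_j+\varepsilon^2u}\Delta_j(\theta',t)\,\big[dX(t)-\mu_j(\theta',t)\,dt\big].\tag{8}$$
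Freeze $t$ at $\tau_j$ in the smooth functions. This shows that $\ell_j=y_j+\tilde O(\varepsilon^2)$, together with all $\theta'$-derivatives, where
$$y_j(\theta',u)=\Delta_j(\theta')\big[B_j(u)-\tfrac12\Delta_j(\theta)|u|-(\mu_j(\theta')-\mu_j(\theta))u\big].$$
Put $v^\circ=J^{-1}\nabla g(\theta^\circ,\tau)$ and
$$F_j(u)=u\,\frac{\partial g}{\partial\tau_j}(\theta^\circ,\tau)+v^\circ\cdot\nabla y_j(\theta^\circ,u).$$
This is a linear combination of $B_j(u)$, $|u|$ and $u$ with regular coefficients. By (5), its leading term is
$$F_j^0(u)=\alpha_j\Delta_j^2u+\beta_jY_j(\Delta_j^2u).$$

*The MLE.* By Lemma 1, $(\hat h,\hat u)$ is inside the window except on a negligible event. In the window $\nabla^2\ell=-I+\tilde O(\varepsilon)$ and $\nabla^3\ell=\tilde O(\varepsilon)$. The likelihood equation for $h$ gives first $\hat h-h^\circ=\tilde O(\varepsilon)$, and then
$$J(\hat h-h^\circ)=\varepsilon\sum_j\nabla y_j(\theta^\circ,\hat u_j)+\tilde O(\varepsilon^3).$$
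Hence $D_\varepsilon=\sum_jF_j(\hat u_j)+\tilde O(\varepsilon^2)$.

The point $\hat u_j$ maximizes $\ell_j(\hat\theta,\cdot)$. It therefore maximizes $y_j(\theta^*,\cdot)$ up to $\tilde O(\varepsilon^2)$, where $\theta^*=\theta+\varepsilon I^{-1}\omega_1$. Let $u_j^*$ be the exact maximizer of the latter process. It also lies in the window except on a negligible event. Lemma 3, applied conditionally on $\omega$, gives $\mathbf E|\hat u_j-u_j^*|=O(\varepsilon^{2-\eta})$. The values of $y_j(\theta^*,\cdot)$ at these two points differ by $\tilde O(\varepsilon^2)$, so the same bound holds for $B_j(\hat u_j)-B_j(u_j^*)$.

We may thus replace $F_j(\hat u_j)$ by $F_j(u_j^*)$. The second claim of Lemma 3 and Taylor's formula in $\theta^*$ give the second relation in (6). For the first, note that $\hat u_j$ maximizes $y_j(\theta,\cdot)$ up to $\tilde O(\varepsilon)$, and use Lemma 3 in the same way.

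*The Bayesian estimate.* Put $h=h^\circ+k$. By Lemma 1 we may restrict the posterior to $|k|\le K$, $|u_j|\le K$. There its density is proportional to
$$e^{-k^\top Jk/2}\prod_je^{y_j(\theta^\circ,u_j)}\cdot\exp\{\varepsilon E_1+\varepsilon^2E_2+\tilde O(\varepsilon^3)\}.\tag{9}$$
Here $E_2=\tilde O(1)$ is even in $k$, while
$$E_1=\tfrac16\kappa[k,k,k]+k\cdot\Big(\nabla\log p(\theta^\circ,\tau)+\sum_j\nabla y_j(\theta^\circ,u_j)\Big)$$
is odd in $k$. In the expansion of $g(\theta^\circ+\varepsilon k,\tau+\varepsilon^2u)-g(\theta^\circ,\tau)$, the coefficient of $\varepsilon^i$ has the parity of $i$ in $k$. So the terms of orders $\varepsilon$ and $\varepsilon^3$ in its posterior mean vanish. Gaussian integration of the term of order $\varepsilon^2$ gives
$$D_\varepsilon=c^\circ+\sum_j\frac{\int_{-K}^KF_j(u)e^{y_j(\theta^\circ,u)}du}{\int_{-K}^Ke^{y_j(\theta^\circ,u)}du}+\tilde O(\varepsilon^2),$$
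where, with $c$, $g$ and $p$ evaluated at $(\theta^\circ,\tau)$,
$$c^\circ=c+\tfrac12\operatorname{tr}(J^{-1}\nabla^2g)+v^\circ\cdot\nabla\log p+\tfrac12\sum\kappa_{abe}v_a^\circ(J^{-1})_{be}.$$
The quantity $c^\circ$ is regular. Its leading term is $c+b_0+v\cdot\nabla\log(p/\sqrt{\det I})$, which by (4) is the constant in $D_{p,c}$.

Finally,
$$y_j(\theta^\circ,u)=Y_j(\Delta_j^2u)+\varepsilon I^{-1}\omega_1\cdot\nabla y_j(\theta,u)+\tilde O(\varepsilon^2).$$
We expand the ratios and use Lemma 1 to extend the leading integrals to $\mathbb R$. The result is $D_\varepsilon=D+\varepsilon\lambda'\cdot\omega+\tilde O(\varepsilon^2)$, where $\lambda'=\tilde O(1)$ depends only on the $B_j$. This implies (6). ∎

## 3. Relative efficiency of the two estimates

**Theorem 1.** *For $T=\widehat{\mathcal L}_{\rm mle}$ and $T=\widehat{\mathcal L}_{p,c}$, uniformly on compact subsets of $\operatorname{int}\Xi$,*
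$$\mathbf E_\vartheta T=g+\varepsilon^2b+O(\varepsilon^{4-\eta}),\tag{10}$$
$$R_\varepsilon(T,\vartheta)=\varepsilon^2\sigma^2+\varepsilon^4\big(\gamma+\Sigma+b^2+2v\cdot\nabla b\big)+o(\varepsilon^4).\tag{11}$$
*For the MLE,*
$$b=b_0+\frac32\sum_j\beta_j,\qquad\Sigma=\sum_j\Big(26\,\alpha_j^2+\frac54\beta_j^2\Big).$$
*For the Bayesian estimate,*
$$b=\frac{\operatorname{div}(pv)}p+c,\qquad\Sigma=\sum_j\Big(16\zeta(3)\,\alpha_j^2+(6-4\zeta(3))\beta_j^2\Big).$$

**Proof.** By Lemma 2 and the moments listed before it, $b=b_0+\mathbf ED$ and $\Sigma=\operatorname{Var}D$ in both cases. Since $\omega$ and $q_3(\mathbf S)$ are centered, Lemma 4 gives (10). It also gives
$$T-g=\varepsilon v\cdot S+\varepsilon^2Q_\varepsilon,\qquad Q_\varepsilon=q_2(\omega)+D+o_{L^2}(1).$$
As $\omega$ and $D$ are independent, $\mathbf EQ_\varepsilon^2\to\gamma+\Sigma+b^2$. Also $\mathbf E(v\cdot S)^2=\sigma^2$. It remains to prove
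$$\varepsilon^{-1}\mathbf E[Q_\varepsilon\,v\cdot S]\to v\cdot\nabla b.\tag{12}$$

We deduce this from (10) by a finite difference. Put $s=\varepsilon^{5/3}$, $\vartheta_\pm=(\theta\pm sv(\vartheta),\tau)$ and $\Lambda_\pm=d\mathbf P_{\vartheta_\pm}/d\mathbf P_\vartheta$. In every $L^q$,
$$\log\Lambda_\pm=\pm\frac s\varepsilon\,v\cdot S-\frac{s^2\sigma^2}{2\varepsilon^2}+O(s^2/\varepsilon).$$
These logarithms are Gaussian with vanishing variance, so $\Lambda_+-\Lambda_-=2(s/\varepsilon)\,v\cdot S+O_{L^2}(\varepsilon^2)$. Moreover,
$$\varepsilon\,\mathbf E[v\cdot S\,(\Lambda_+-\Lambda_-)]=\langle v\cdot\nabla f,f_{\vartheta_+}-f_{\vartheta_-}\rangle=2s\sigma^2+O(s^3).$$
Therefore
$$\mathbf E_{\vartheta_+}T-\mathbf E_{\vartheta_-}T=2s\sigma^2+2s\varepsilon\,\mathbf E[Q_\varepsilon\,v\cdot S]+O(\varepsilon^4).$$
By (10), the left side equals $2s\sigma^2+2s\varepsilon^2v\cdot\nabla b+O(\varepsilon^{4-\eta})$. Division by $2s\varepsilon^2=2\varepsilon^{11/3}$ proves (12). ∎

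**Remark 1.** In the model of [5], put $a_i=\partial f_i(\theta_i,\tau)/\partial\theta_i$. Then
$$\alpha=\frac{\partial g/\partial\tau}{\Delta^2}-\frac{v_1a_1+v_2a_2}{2\Delta},\qquad\beta=\frac{v_1a_1-v_2a_2}\Delta .$$
If $g$ depends on $\tau$ only, then $v=0$ and we recover the classical ratio $8\zeta(3)/13$.

Because of the bias terms in (11), a Bayesian estimate can be worse than the MLE (see Section 6). The following choice matches the two biases:
$$p_*\propto\sqrt{\det I}\,\prod_j|\Delta_j|^{3/2},\qquad\widehat{\mathcal L}_*=\widehat{\mathcal L}_{p_*}-\varepsilon^2b_0(\hat\vartheta).$$
The prior $p_*$ does not depend on the functional.

**Theorem 2.** *Let $w\in C^3(\mathbb R)$, with $w'''$ of at most polynomial growth, and let $\nu\sim\mathcal N(0,\sigma^2)$. Uniformly on compact subsets of $\operatorname{int}\Xi$,*
$$\mathbf E_\vartheta w\Big(\frac{\widehat{\mathcal L}_{\rm mle}-g}\varepsilon\Big)-\mathbf E_\vartheta w\Big(\frac{\widehat{\mathcal L}_*-g}\varepsilon\Big)=\frac{\varepsilon^2}2\,\mathcal E\,\mathbf Ew''(\nu)+o(\varepsilon^2),$$
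*where*
$$\mathcal E=\big(26-16\zeta(3)\big)\sum_j\alpha_j^2+\Big(4\zeta(3)-\frac{19}4\Big)\sum_j\beta_j^2 .$$

The two constants are about $6.767$ and $0.058$. Thus $\mathcal E>0$ unless all $\alpha_j$ and $\beta_j$ vanish.

**Proof.** Let $D_\varepsilon,D$ belong to the MLE and $D_\varepsilon^*,D^*$ to $\widehat{\mathcal L}_*$. By (4), $\mathbf ED=\mathbf ED^*$, and so $\mathbf E[D^2-D^{*2}]=\mathcal E$. Put $\nu_\varepsilon=v\cdot\omega_1$. By Lemma 4 and Taylor's formula, the difference of the losses is
$$\varepsilon w'(\nu_\varepsilon)(D_\varepsilon-D_\varepsilon^*)+\varepsilon^2w''(\nu_\varepsilon)\Big[(q_2(\omega)+v\cdot\chi_1)(D-D^*)+\tfrac12(D^2-D^{*2})\Big]+o_{L^1}(\varepsilon^2).$$
By (6) and Gaussian integration by parts, the first term has expectation
$$\varepsilon^2\operatorname{Cov}\big(\nu_\varepsilon,(\lambda-\lambda^*)\cdot\omega\big)\,\mathbf Ew''(\nu_\varepsilon)+o(\varepsilon^2).$$
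In the second term $(\chi,D,D^*)$ is independent of $\omega$, so the part containing $q_2$ has mean zero. The expected difference is therefore
$$\varepsilon^2(k_\varepsilon+\mathcal E/2)\,\mathbf Ew''(\nu_\varepsilon)+o(\varepsilon^2),$$
with $k_\varepsilon$ independent of $w$. For $w(x)=x^2$, Theorem 1 shows that it equals $\varepsilon^2\mathcal E+o(\varepsilon^2)$. Hence $k_\varepsilon\to0$. Since $\operatorname{Var}\nu_\varepsilon\to\sigma^2$, the claim follows. ∎

## 4. Risk expansions of arbitrary order

The maximizer of a Brownian path does not depend smoothly on a perturbation of the path, so the usual pathwise expansion of the MLE is not available. For one jump we avoid this difficulty by a change of time and measure, after which the maximizer does not depend on $\varepsilon$.

**Theorem 3.** *Let $m=1$ and $\vartheta\in\operatorname{int}\Xi$. For each of the estimates $T=\widehat{\mathcal L}_{\rm mle}$ and $T=\widehat{\mathcal L}_p$ there are numbers $\rho_1,\rho_2,\dots$ such that, for every $n$,*
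$$R_\varepsilon(T,\vartheta)=\sum_{k=1}^n\rho_k\varepsilon^{2k}+O(\varepsilon^{2n+2}).$$
*In particular, at each such $\vartheta$ the remainder in (11) is $O(\varepsilon^6)$.*

**Proof.** Fix $n\ge1$, put $L=4n$, and drop the index $j$. We first prove that, uniformly over the admissible $K$,
$$R_\varepsilon(T,\vartheta)=\sum_{k\le n}c_k(K)\varepsilon^k+O(\varepsilon^n).\tag{13}$$
Here $c_k(K)$ depends on $\varepsilon$ only through $K$, is $O(\varepsilon^{-\eta})$, and vanishes for odd $k$.

*Step 1: decoupling.* Let $e=(e_i)$ be an orthonormal basis of the span of $\partial_\theta^if$, $1\le|i|\le L$, and put $z=\int e\,dW$. For $u\ge0$ define
$$B^\pm(u)=B(\pm u),\qquad A^\pm(u)=\Big(u,\ \big({\textstyle\int_0^u}s^k\,dB^\pm(s)\big)_{0\le k\le L}\Big).$$
Let $y(u)=\Delta B(u)-\Delta^2|u|/2$. Taylor's formula in (7) and (8) gives
$$\log Z_\varepsilon(h,\pm u)=h\cdot S-\tfrac12h^\top Ih+y(\pm u)+\varepsilon P^\pm(\varepsilon,h,z,A^\pm(u))+\tilde O(\varepsilon^L),\tag{14}$$
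with polynomials $P^\pm$. This relation may be differentiated in $h$. Its explicit part is unchanged when $\varepsilon$, $h$ and $z$ all change sign.

Let $\mathbf P'$ be the law under which $z$ and $B$ keep their marginal distributions but are independent. The true law of $(z,B|_{[-u_-,u_+]})$ has $\mathbf P'$-density
$$\Lambda(u_+,u_-)=\frac{\varphi_\Omega\big(z-\varepsilon\int_{-u_-}^{u_+}e(\tau+\varepsilon^2s)\,dB(s)\big)}{\varphi_{\rm Id}(z)},\qquad\Omega={\rm Id}-\varepsilon^2\int_{-u_-}^{u_+}(ee^\top)(\tau+\varepsilon^2s)\,ds,$$
where $\varphi_\Omega$ is the density of $\mathcal N(0,\Omega)$. The logarithm of $\Lambda(2K,2K)$ is a quadratic polynomial, with coefficients $o(1)$, in a fixed number of standard Gaussian variables. Hence $\Lambda(2K,2K)^{\pm1}$ is bounded in each $L^q$ for small $\varepsilon$, and $\tilde O$ has the same meaning under both laws.

Up to $\tilde O(\varepsilon^L)$, the density $\Lambda(u_+,u_-)$ is a polynomial in $\varepsilon$, $z$, $A^+(u_+)$ and $A^-(u_-)$. This polynomial is invariant under $(\varepsilon,z)\mapsto(-\varepsilon,-z)$.

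*Step 2: the Bayesian estimate.* Insert (14) into the posterior mean, restricted to the window. Expand in $\varepsilon$ and integrate over $h$, extending the Gaussian integrals to $\mathbb R^d$. Up to $\tilde O(\varepsilon^L)$, the result is a polynomial in $(\varepsilon,z)$ with the same invariance. Its coefficients are $\tilde O(1)$ functionals of $B|_{[-2K,2K]}$ that do not involve $\varepsilon$. Multiplying the squared error by $\Lambda(2K,2K)$ and taking the $\mathbf P'$-expectation gives (13).

*Step 3: the MLE.* For fixed $u$, find the maximizer in $h$ by the iteration $h\mapsto h+I^{-1}\nabla_h\log Z_\varepsilon$. Each step gains a factor $\tilde O(\varepsilon)$. Thus, up to $\tilde O(\varepsilon^L)$, the profile log-likelihood minus its value at $0$ is
$$\tilde y(\pm u)=y(\pm u)+\varepsilon P_1^\pm(\varepsilon,z,A^\pm(u)).$$
To the same accuracy, the error of the plug-in estimate at $\pm u$ is $P_2^\pm(\varepsilon,z,A^\pm(u))$. The polynomials $\varepsilon P_1^\pm$ and $P_2^\pm$ have the invariance above, and the two sides agree at $u=0$.

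Work under $\mathbf P'$, conditionally on $z$. The two sides are independent. On each of them Itô's formula gives
$$d\tilde y=\Delta(1+\varepsilon a)\,dB^\pm-\tfrac12\Delta^2(1+\varepsilon a')\,du,$$
where $a,a'$ are polynomials in $(\varepsilon,z,A^\pm(u))$. Truncate $\varepsilon a$ and $\varepsilon a'$ at $\pm\sqrt\varepsilon$. This changes $\tilde y$ only on a negligible event.

Introduce the clock $dt=(1+\varepsilon a)^2du$, with inverse $u^\pm(t)$. For small $\varepsilon$ we have $K/2\le u^\pm(K)\le2K$. Define $\tilde B^\pm$ on $[0,K]$ by
$$\tilde y(\pm u^\pm(t))=\Delta\tilde B^\pm(t)-\Delta^2t/2.\tag{15}$$
Then
$$du=\frac{dt}{(1+\varepsilon a)^2},\qquad dB^\pm=\frac{d\tilde B^\pm-\mu\,dt}{1+\varepsilon a},\qquad\mu=\frac\Delta2\Big(1-\frac{1+\varepsilon a'}{(1+\varepsilon a)^2}\Big).\tag{16}$$
By the theorems of Lévy and Girsanov, $z,\tilde B^+,\tilde B^-$ are an independent standard Gaussian vector and two Brownian motions under the law $\mathbf P''$ defined by
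$$\frac{d\mathbf P'}{d\mathbf P''}=\prod_\pm\exp\Big(\int_0^K\mu\,d\tilde B^\pm-\frac12\int_0^K\mu^2dt\Big).$$
Since $|\mu|\le C\sqrt\varepsilon$, this density and its inverse are bounded in each $L^q$.

Under $\mathbf P''$, the processes $A^\pm(u^\pm(t))$ have expansions in $\varepsilon$ with remainder $\tilde O(\varepsilon^i)$ for every $i$, uniformly in $t\le K$. The coefficients are polynomials in $z$ and in iterated Itô integrals of $(t,\tilde B^\pm)$. For $i=0$ this is the bound $A^\pm=\tilde O(1)$. If it holds for $i$, then the coefficients in (16) have expansions with remainder $\tilde O(\varepsilon^{i+1})$. By the Burkholder–Davis–Gundy inequality, so do $u^\pm(t)$ and $\int u^k\,dB^\pm$. Consequently $P_2^\pm$, $d\mathbf P'/d\mathbf P''$ and $\Lambda(u^+(K),u^-(K))$ have expansions of the same kind. All of them keep the invariance in $(\varepsilon,z)$.

Let $t^*$ be the maximizer of the two-sided process (15), and let $P_2^*$ be the corresponding value of $P_2^\pm$. The true $\hat u$ maximizes $\tilde y$ up to $\tilde O(\varepsilon^L)$. By Lemma 3 under $\mathbf P''$, the set of $\varepsilon^{L-\eta}$-maximizers has expected diameter $O(\varepsilon^{L-2\eta})$ in either clock. The Hölder norms of order $1/3$ of $A^\pm$ are $\tilde O(1)$. By Hölder's inequality, replacing the error of the MLE by $P_2^*$ changes the risk by $O(\varepsilon^{L/4})$.

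The density $\Lambda$ is a $\mathbf P'$-martingale in each argument. Optional stopping, first on one side and then on the other, gives
$$R_\varepsilon=\mathbf E''\Big[\frac{d\mathbf P'}{d\mathbf P''}\,\Lambda(u^+(K),u^-(K))\,(P_2^*)^2\Big]+O(\varepsilon^n).$$
As a functional of $\tilde B^\pm$, the point $t^*$ does not involve $\varepsilon$. Inserting the uniform expansions proves (13). The coefficients of odd powers of $\varepsilon$ are odd in $z$ and have mean zero.

*Step 4: removal of $K$.* Let $K$ be large, $K'\in[K,2K]$ and $\varepsilon_0=e^{-\sqrt K}$. Both $K$ and $K'$ are admissible for all $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$. By (13), the polynomial $\sum_{k\le n}(c_k(K)-c_k(K'))\varepsilon^k$ is $O(\varepsilon_0^n)$ on this interval. Hence
$$|c_k(K)-c_k(K')|\le Ce^{-(n-k)\sqrt K}.$$
Summation over $K,2K,4K,\dots$ shows that $c_k(K)=c_k+O(e^{-(n-k)\sqrt K})$ for $k<n$ and some constants $c_k$. Taking $K=\log^2\varepsilon$, we get
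$$R_\varepsilon=\sum_{k<n}c_k\varepsilon^k+O(\varepsilon^{n-\eta}).$$
Since $n$ is arbitrary, the theorem follows. ∎

## 5. Attainable second order risks

We return to arbitrary $m$ and put
$$\rho_*=\gamma+\sum_j\big(16\zeta(3)\,\alpha_j^2+(6-4\zeta(3))\beta_j^2\big).$$
Let $\mathcal D\subset\operatorname{int}\Xi$ be open. Call a continuous function $r$ on $\mathcal D$ *attainable* if some estimates $T_\varepsilon$ satisfy
$$R_\varepsilon(T_\varepsilon,\vartheta)\le\varepsilon^2\sigma^2(\vartheta)+\varepsilon^4r(\vartheta)+o(\varepsilon^4)$$
uniformly on compact subsets of $\mathcal D$. No other restriction is placed on $T_\varepsilon$.

The link between second order risks and Schrödinger operators is due to Levit [10, 11]. Here the potential depends on the jumps, and the operator acts only along the vector field $v$. We regard $v$ as a field on $\mathcal D$ with zero $\tau$-components. It is allowed to vanish.

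**Theorem 4.** *A continuous function $r$ is attainable if and only if*
$$\int_0^{s_0}(\rho_*-r)(x(s))\,\psi(s)^2\,ds\le4\int_0^{s_0}\psi'(s)^2\,ds\tag{17}$$
*for every solution $x:[0,s_0]\to\mathcal D$ of $x'=v(x)$ and every $\psi\in C^1[0,s_0]$ vanishing at the endpoints. Every attainable $r$ is attained by estimates $\widehat{\mathcal L}_{p,c_\varepsilon}$ with the uniform prior $p$.*

In particular, when finite, the least attainable constant is the supremum over these curves of the top Dirichlet eigenvalue of $4\,d^2/ds^2+\rho_*(x(s))$.

**Proof.** *Necessity.* Let $\varphi\in C_c^\infty(\mathcal D)$ be nonzero. In this proof a bar denotes the posterior mean under the uniform prior. Minimization over the value of $T$ gives
$$\overline{\varphi^2(T-g)^2}\ge\overline{\varphi^2(\bar g-g)^2}-A^2,\qquad A=\big|\overline{\varphi^2(g-\bar g)}\big|\Big/\big(\overline{\varphi^2}\big)^{1/2}.$$
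Hence, for every estimate $T$,
$$\int\varphi^2R_\varepsilon(T,\vartheta)\,d\vartheta\ge\int\varphi^2R_\varepsilon(\bar g,\vartheta)\,d\vartheta-\int_\Xi\mathbf E_\vartheta A^2\,d\vartheta.\tag{18}$$
In the numerator of $A$ we may replace $\varphi^2$ by $(\varphi+\bar\varphi)(\varphi-\bar\varphi)$. The Cauchy–Schwarz inequality then gives
$$A^2\le4\,\overline{(\varphi-\bar\varphi)^2(g-\bar g)^2}.$$
By Lemma 1, $\varepsilon^{-2}A$ is bounded in every $L^q$, uniformly on $\Xi$. By the same bound, it tends to zero at points where $\varphi$ and its full gradient vanish.

If $\varphi(\vartheta)\ne0$, then (9) shows that the posterior covariance of $\varphi^2$ and $g$ is $\varepsilon^2\big(v\cdot\nabla(\varphi^2)+o_P(1)\big)$. So $\varepsilon^{-2}A\to2|v\cdot\nabla\varphi|$ in probability. These two cases cover almost every $\vartheta$. By dominated convergence,
$$\varepsilon^{-4}\int_\Xi\mathbf E_\vartheta A^2\,d\vartheta\to4\int(v\cdot\nabla\varphi)^2 .$$
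Apply Theorem 1 to $\bar g$, for which $b=\operatorname{div}v$, and integrate by parts in (18). For attainable $r$ we obtain
$$\int(\rho_*-r)\varphi^2\le\int(2v\cdot\nabla\varphi+\varphi\operatorname{div}v)^2.\tag{19}$$

A nonconstant curve $x$ is injective, because $g$ increases strictly along it. A thin tube around it therefore has flow coordinates $(s,y)$, whose Jacobian $\mathcal J$ satisfies $\partial_s\log\mathcal J=\operatorname{div}v$. Take $\varphi=\psi(s)\phi(y)\mathcal J^{-1/2}$ with $\psi\in C_c^\infty(0,s_0)$ and $\int\phi^2=1$. The right side of (19) equals $4\int\psi'^2$. Concentrating $\phi$ at the curve gives (17), and general $\psi$ follow by approximation.

If a zero of $v$ is a limit of points where $v\ne0$, then (17) for the constant curve follows by continuity of the flow. Otherwise $v=0$ nearby, and (19) gives $\rho_*\le r$ there.

*Sufficiency.* Fix a compact set $\mathcal K\subset\mathcal D$ and $\delta>0$. It suffices to find a smooth $b$ with
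$$\rho_*+b^2+2v\cdot\nabla b\le r+4\delta\quad\text{on }\mathcal K.\tag{20}$$
Indeed, Theorem 1 then applies with $c=b-\operatorname{div}v$, and a diagonal choice of $\mathcal K\uparrow\mathcal D$ and $\delta\downarrow0$ completes the proof.

Take $\phi\in C_c^\infty(\mathcal D)$ with $0\le\phi\le1$ and $\phi=1$ near $\mathcal K$. Cut $v$ off outside a neighborhood of $\operatorname{supp}\phi$, so that it has a smooth global flow $\Phi_s$ on $\mathbb R^{d+m}$. Apply (17) to $\phi(\Phi_sx)\psi(s)$ on each interval where $\phi(\Phi_sx)>0$. Summing and integrating by parts, we get for all $x$, $s_0$ and $\psi$
$$\int_0^{s_0}q_1(\Phi_sx)\psi^2\,ds\le4\int_0^{s_0}\psi'^2\,ds,\qquad q_1=\phi^2(\rho_*-r)+4\phi\,(v\cdot\nabla)^2\phi.\tag{21}$$

Choose a smooth $q$ with $q_1-2\delta\le q\le q_1-\delta$, and put $Q=\sup|q|<\infty$. Solve
$$4y''(s)+q(\Phi_sx)\,y(s)=0,\qquad y(0)=0,\quad y'(0)=1 .$$
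The solution has no positive zero, since otherwise $\psi=y$ would violate (21). Thus $z(x,s)=2y'/y$ is smooth for $s>0$, and
$$2\partial_sz+z^2=-q(\Phi_sx).$$
Wherever $z^2\ge2Q$ we have $\partial_sz\le-z^2/4$. Since $z$ does not blow up, this implies
$$-\sqrt{2Q}\le z\le\max(\sqrt{2Q},4/s).$$
In particular $|z|\le C$ for $s\ge1$.

Let $k$ be a smooth probability density with compact support in $(1,\infty)$ and $\int|k'|\le\delta/C$. Define
$$b(x)=\int k(s)\,z(\Phi_{-s}x,s)\,ds .$$
Then $b(\Phi_tx)=\int k(s+t)\,z(\Phi_{-s}x,s+t)\,ds$. Differentiation at $t=0$ and Jensen's inequality give
$$b^2+2v\cdot\nabla b\le\int k\,(z^2+2\partial_sz)+2\int k'z\le-q+2\delta,$$
where $\partial_s$ acts on the second argument of $z$. Since $q_1=\rho_*-r$ on $\mathcal K$, this proves (20). ∎

## 6. Estimation of the integral of a step signal

Let $\mathcal L[f]=\int_0^1f$.

**(a) Two unknown levels.** Let the signal equal $\theta_1$ before $\tau$ and $\theta_2$ after it. Then $v=(1,1)$ and $\alpha=\beta=b_0=\gamma=0$, so the $\varepsilon^4$ term for the MLE vanishes. This can be checked directly: outside a negligible event the MLE is $X(1)$, whose risk is exactly $\varepsilon^2$. The formula in Remark 2 of [5] would give $\varepsilon^2+26\varepsilon^4/\Delta^2$.

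**(b) One unknown level.** Let the signal alternate between $\theta>0$ and $0$, with $m$ jumps. For $m=1$ this is the continuous-time version of the example in [5]. Here
$$v=1,\qquad b_0=\gamma=0,\qquad|\alpha_j|=\frac1{2\theta},\qquad\beta_j=\frac1\theta .$$
By Theorem 1, the coefficients of $\varepsilon^4$ are
$$\frac{9m^2+19m}{4\theta^2}\quad\text{for the MLE},\qquad\frac{6m+k^2-2k}{\theta^2}\quad\text{for the prior }p\propto\theta^k .$$
For $m=1$ the Bayesian coefficient is the smaller one exactly when $|k-1|<\sqrt2$. For the uniform prior, the ratio of the Bayesian coefficient to that of the MLE is $24/(9m+19)$. It tends to zero as the number of jumps grows.

Finally, $\rho_*=6m/\theta^2$. Let $\mathcal D$ be the part of $\operatorname{int}\Xi$ where $\theta\in(\theta_-,\theta_+)\subset\Theta$. For $\psi$ vanishing at $\theta_\pm$, the infimum of $\int\psi'^2\big/\int\theta^{-2}\psi^2$ is $\frac14+\pi^2/\log^2(\theta_+/\theta_-)$. By Theorem 4, the function $C/\theta^2$ is attainable on $\mathcal D$ if and only if
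$$C\ge6m-1-\frac{4\pi^2}{\log^2(\theta_+/\theta_-)} .$$

## References

1. M. Akahira, *Statistical Estimation for Truncated Exponential Families*, Springer, 2017.
2. M. V. Burnashev, Asymptotic expansions of estimates of a signal parameter in Gaussian white noise, *Mat. Sb.* 104 (1977).
3. A. B. Dieker and B. Yakir, On asymptotic constants in the theory of extremes for Gaussian processes, *Bernoulli* 20 (2014).
4. D. Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, *Scand. Actuar. J.* (1990).
5. F. Enikeeva, On two estimates related to the change-point problem, arXiv:1112.3729.
6. J. K. Ghosh and B. K. Sinha, A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem, *Ann. Statist.* 9 (1981).
7. S. Grønneberg, G. Hermansen and N. L. Hjort, Estimation, inference and model selection for jump regression models, arXiv:2602.21663.
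8. R. Höpfner and Yu. Kutoyants, Estimating discontinuous periodic signals in a non-time homogeneous diffusion process, arXiv:0903.5061.
9. I. A. Ibragimov and R. Z. Hasminski, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.
10. B. Ya. Levit, On asymptotic minimax estimates of the second order, *Theory Probab. Appl.* 25 (1980).
11. B. Ya. Levit, Second-order asymptotic optimality and positive solutions of Schrödinger's equation, *Theory Probab. Appl.* 30 (1985).
12. Y. Ninomiya, Information criterion for Gaussian change-point model, *Statist. Probab. Lett.* 72 (2005).
13. A. Novikov and N. Kordzakhia, Pitman estimators: an asymptotic variance revisited, *Theory Probab. Appl.* 57 (2013).
14. J. Pfanzagl and W. Wefelmeyer, A third-order optimum property of the maximum likelihood estimator, *J. Multivariate Anal.* 8 (1978).
15. H. Rubin and K.-S. Song, Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise, *Ann. Statist.* 23 (1995).
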